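\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\vc}{\operatorname{vc}}
\newcommand{\fat}{\operatorname{fat}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\EO}{\Delta_{\mathit{EO}}}
\newcommand{\EOp}{\Delta_{\mathit{EOp}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Transfer of Fairness to All Groups at Once:\\
Multi-Group Learning without a Class of Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
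\emph{Can one model serve every group well when nobody has said what the groups are?}
Multi-group learning protects a family of groups that is fixed before training, and pays for the size or the VC dimension of that family. We show that when the hypothesis class contains the optimal predictor, no family is needed and this cost disappears. For every class, including classes too rich to be learned, one model obeys an error bound on \emph{every} subset of the population simultaneously. The bound depends on the dimension of the class on that subset alone, and the subset may be chosen after seeing the data and the model.

Without label noise, a group with local dimension $d_G$ and an expected $n_G$ of the $n$ training examples has error $O(d_G\log(en/d_G)/n_G)$. No learner can improve this by more than a constant factor. With noise, empirical risk minimization can fail completely on a large and simple group. We give a new learner that, for bounded noise and for regression, matches up to logarithms the minimax rate of a model trained on each group separately. Under arbitrary noise it attains the optimal rate for mass-weighted error, again up to logarithms. Bounds for all covariate shifts, and on equalized odds for all sensitive attributes, follow.
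\end{abstract}

\section{Introduction}

A model is usually checked for fairness on a few attributes and one population, and is then used far more widely. \citet{schumann} asked when fairness carries over to a new attribute or a new domain. They bounded the unfairness in the target by the unfairness in the source plus divergences between corresponding subgroups. Such a bound helps when the new groups resemble the old ones. Otherwise it stays large however much data is collected.

The main remedy developed in the field is to protect more groups in advance. In multi-group learning \cite{rothblum,tosh}, the designer fixes a family $\cG$ and asks for one model that is nearly as accurate on each member as the best model for that member. The sample size grows with the complexity of $\cG$, and a group outside $\cG$ is promised nothing of the kind. So the original concern, the case nobody anticipated, remains.

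Consider an income predictor chosen from a very large class. Among salaried teachers the class may behave like a model with three parameters, while among the self-employed it can fit almost anything. A few hundred teachers would suffice to train a good predictor for teachers. The usual bound for the pooled model promises them nothing, because it involves the dimension of the whole class and all of the error may fall on them. We want the teachers to get the accuracy their own data supports, and likewise every other group, in each of the following situations.

\textbf{The attribute is never recorded:} The learner sees no group labels and no list of candidate groups.

\textbf{The group is chosen afterwards:} An auditor studies the data and the trained model, and then draws the most damaging group possible.

\textbf{The population changes:} The model is deployed on a reweighted population that was unknown during training.

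The family of all groups shatters every sample, so uniform convergence over it fails as badly as it can. Nevertheless all three situations can be handled together. Our contributions are as follows.
\begin{enumerate}
\item \textbf{Bounds for all groups:} We prove error bounds that hold for all subsets of the domain simultaneously, each in terms of its own dimension. They cover noise-free classification, classification with arbitrary noise, and regression (Theorems~\ref{thm:clean}--\ref{thm:reg}). They remove the complexity of $\cG$ from well-specified multi-group learning, and they give transfer bounds for every covariate shift and sensitive attribute (Corollaries~\ref{cor:mg}--\ref{cor:eo}).
\item \textbf{A training objective:} From the class and the unlabeled sample we build \emph{proxy groups}. Any hypothesis that is not significantly worse than a coin flip on each proxy group obeys the bound on every group.
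\item \textbf{Lower bounds:} We show that the rates are optimal, that the terms for noise and misspecification are needed, and that empirical risk minimization (ERM) fails under noise (Theorem~\ref{thm:lower}).
\end{enumerate}
Our results concern sample size. We do not claim that the noise-tolerant learner is computationally efficient.

\section{Related Work}

\paragraph{Domain Adaptation}
\citet{bendavid} bound target error through the $\cH\Delta\cH$-divergence. \citet{hk19} give minimax transfer rates in terms of transfer exponents and the VC dimension of the whole class, and in \cite{hk22} they show that a learner cannot always adapt to which of its sources are informative. \citet{ma} show that least squares can be suboptimal under covariate shift. Adaptation to local complexity is known for particular classes, for example Lipschitz regression by nearest neighbors \cite{kpotufe}. There a metric supplies the neighborhoods on which to test a fit. We show that every class supplies its own.

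\paragraph{Fairness in Machine Learning}
Equal opportunity and equalized odds are due to \citet{hardt}. Training a separate model for each known group was studied by \citet{dwork}. Guarantees over rich families of groups were introduced in \cite{kearns,hebert}, and agnostic multi-group learning in \cite{rothblum}. \citet{tosh} obtained near-optimal rates. Recent work adds many losses \cite{balakrishnan}, deterministic predictors \cite{noarov}, oracle efficiency \cite{okoroafor} and fast rates \cite{sun}. These methods take $\cG$ as input and pay for its complexity. In exchange they tolerate a misspecified class, and Theorem~\ref{thm:lower}(e) shows that this cannot be had for all groups.

The closest result is that of \citet{ardeshir}. They assume noise-free labels that agree on each group with some hypothesis. They show that ERM over all such labelings has sample complexity governed by $d+\operatorname{VC}(\cG)$, where $d$ is the largest dimension of the class on a group. We remove the term $\operatorname{VC}(\cG)$, which may be infinite, and we allow arbitrary label noise.

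\paragraph{Domain Adaptation \& Fairness}
Beyond \cite{schumann}, \citet{chen} bound the change in fairness under bounded shifts. Multicalibration transfers to targets whose density ratio lies in a class fixed in advance \cite{kim22}, and multiaccuracy sharpens divergence bounds \cite{stavropoulos}. When the attribute is unobserved, \citet{gupta} enforce fairness on hand-picked proxy groups, and \citet{hashimoto} minimize the worst loss over all large subpopulations. To our knowledge, no earlier result for general classes gives every group, with no restriction on the family, a rate set by its own dimension.

\section{Problem Formulation}

The learner receives $n$ independent examples $(X_i,Y_i)$ from a source distribution $P$ on $\cX\times\{\pm1\}$. It knows a class $\cH\subseteq\{\pm1\}^{\cX}$, whose VC dimension may be infinite. We take $\cX$ countable only to avoid questions of measurability. Throughout, $\delta\in(0,1)$, and $C$ and $c$ are positive absolute constants that may change between occurrences.

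Let $h^*$ be a Bayes classifier and $b(x)=|\E[Y\mid X=x]|$ the margin at $x$. A \emph{group} is any set $G\subseteq\cX$. Its expected sample size is $n_G=nP(G)$. The excess error of $h$ on $G$ is
\[
\cE_G(h)=P\big(X\in G,\,h(X)\ne Y\big)-P\big(X\in G,\,h^*(X)\ne Y\big)
=\E\big[b\,\one_G\,\one\{h\ne h^*\}\big].
\]
Dividing by $P(G)$ gives the excess error rate within the group. The approximation error of the class is $\lambda=\inf_{h\in\cH}\cE_{\cX}(h)$. It is zero when $h^*\in\cH$, however noisy the labels are.

For $I\subseteq[n]$, let $\vc(I)$ be the size of the largest subset of $\{X_i:i\in I\}$ shattered by $\cH$. Write $I_G=\{i:X_i\in G\}$. The \emph{local dimension} of $G$ is
\[
d_G=\max\big\{1,\lceil\E\,\vc(I_G)\rceil\big\}.
\]
This is a deterministic function of the set $G$, and it is monotone under inclusion. It is at most $\max\{1,\operatorname{VC}(\cH|_G)\}$ and can be far smaller.

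For example, let $\cH$ be the coordinatewise monotone classifiers on a subset of $\mathbb R^p$. The shattered sets are the antichains, so $\cH$ need not be learnable. Yet every group that lies along an increasing curve has $d_G=1$, for every $P$. The family of these groups can itself have infinite VC dimension.

A learner that is told $G$ can train on $I_G$ alone. With noise-free labels from $\cH$, it achieves an error rate of about $d_G/n_G$ within $G$ \cite{blumer}, that is, $\cE_G\lesssim d_G/n$ up to a logarithm. Our question is whether one model, told nothing, can do this for all $G$ at once.

\section{Bounds on Fairness for Every Group and Target Domain}\label{sec:bounds}

We begin with deterministic labels. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:clean}
Suppose $Y=h^*(X)$ with $h^*\in\cH$. With probability at least $1-\delta$, for every $h\in\cH$ consistent with the sample and every $G\subseteq\cX$,
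\[
\cE_G(h)\le C\,\frac{d_G\ln(en/d_G)+\ln(1/\delta)}{n}.
\]
\end{theorem}

For one group fixed in advance, a bound of this form is classical, since a hypothesis consistent with the sample is consistent with each part of it. The new content is the order of the quantifiers. One event covers all subsets of $\cX$, with no term for their number.

Under noise even the statement for one fixed group fails for ERM. Fitting the noise in a complex region can be worth more than classifying a simple region correctly. The next theorem uses the learner of Section~\ref{sec:model}, which depends only on $\cH$, $\delta$ and the sample.

\begin{theorem}\label{thm:noisy}
For every class $\cH$ there is a learner with output $\hat h\in\cH$ such that for every $P$, with probability at least $1-\delta$, for every $G\subseteq\cX$,
\[
\cE_G(\hat h)\le C\lambda+C\inf_{0<t\le1}\left\{\frac{D_G}{nt}+\sqrt{\frac{D_G\,P(b<t)}{n}}\right\},
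\qquad D_G=\big(d_G+\ln(2/\delta)\big)\ln^3(en).
\]
\end{theorem}

Suppose $\lambda=0$. The bound then gives the familiar rates, with the local dimension in place of the global one and without knowledge of the noise level:
\begin{itemize}
\item $\cE_G\lesssim\sqrt{D_G/n}$ under arbitrary noise;
\item $\cE_G\lesssim(D_G/n)^{(1+a)/(2+a)}$ under Tsybakov's condition $P(b<t)\lesssim t^a$;
\item $\cE_G\lesssim D_G/(\gamma n)$ under bounded noise $b\ge\gamma$.
\end{itemize}
In the last case the excess error rate within the group is $D_G/(\gamma n_G)$. Up to logarithms, this is the minimax rate for a model trained on that group alone \cite{massart}.

We next treat risk scores. Let $Y\in[0,1]$, $\eta(x)=\E[Y\mid X=x]$, $\cF\subseteq[0,1]^{\cX}$ and $\lambda_2=\inf_{f\in\cF}\E(f-\eta)^2$. A set $S$ is \emph{$\epsilon$-shattered} if there is $r:S\to\mathbb R$ such that for each $\sigma\in\{\pm1\}^S$ some $f\in\cF$ has $\sigma(x)(f(x)-r(x))\ge\epsilon$ on $S$. Define $\fat_\epsilon(I)$ and $d_G(\epsilon)$ like $\vc(I)$ and $d_G$, using $\epsilon$-shattering.

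\begin{theorem}\label{thm:reg}
For every class $\cF$ there is a learner with output $\hat f\in\cF$ such that for every $P$, with probability at least $1-\delta$, for every $G\subseteq\cX$,
\[
\E\big[(\hat f-\eta)^2\one_G\big]\le C\lambda_2\ln(en)+C\inf_{\epsilon>0}\left\{\epsilon^2P(G)+\frac{\big(d_G(\epsilon)+\ln(2/\delta)\big)\ln^5(en)}{n}\right\}.
\]
\end{theorem}

When $\lambda_2=0$, the mean squared error within $G$ is $\inf_\epsilon\{\epsilon^2+d_G(\epsilon)/n_G\}$ up to logarithms. A group with $d_G(\epsilon)\lesssim\epsilon^{-p}$ thus gets the rate $n_G^{-2/(2+p)}$, with its own exponent $p$ and its own sample size.

\paragraph{Multi-group learning.}
Because $\cH$ may be arbitrarily rich, it can encode a separate assumption for each group.

\begin{corollary}\label{cor:mg}
Let $\cG$ be any family of groups. For each $G\in\cG$, let $\cH_G$ be a class with VC dimension at most $d$ on $G$, where $d\ge1$. Suppose $h^*$ agrees on each $G\in\cG$ with some member of $\cH_G$. For $\epsilon\le1/2$, one can achieve $\sup_{G\in\cG}\cE_G\le\epsilon$ with probability $1-\delta$ from
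\[
O\Big(\frac{d\ln(1/\epsilon)+\ln(1/\delta)}{\epsilon}\Big),\qquad
\widetilde O\Big(\frac{d+\ln(1/\delta)}{\gamma\epsilon}\Big),\qquad
\widetilde O\Big(\frac{d+\ln(1/\delta)}{\epsilon^2}\Big)
\]
examples under no noise, bounded noise $b\ge\gamma$, and arbitrary noise, respectively. The hidden constants and logarithms do not depend on $\cG$.
\end{corollary}

A uniform bound on the dimensions is already necessary for learning the groups one at a time (Theorem~\ref{thm:lower}(b)). So for a class containing $h^*$, a family of groups can be learned simultaneously exactly when its members can be learned separately with a common sample size.

\paragraph{Target domains.}
Let $Q$ be a target distribution with the same law of $Y$ given $X$ as $P$, whose features have density $w$ with respect to those of $P$. Fix one of Theorems~\ref{thm:clean}--\ref{thm:reg}, write $B(G)$ for its right-hand side, and set
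\[
\beta(Q)=\int_0^\infty\min\big\{P(w>s),\,B(\{w>s\})\big\}\,ds .
\]

\begin{corollary}\label{cor:target}
On the event of that theorem, the excess risk of the model on $Q$ is at most $\beta(Q)$, for all such $Q$ simultaneously.
\end{corollary}

In particular, if $w\le W$ and $Q$ is supported on $G$, then $\beta(Q)\le W B(G)$. Large weights are charged only for the dimension of the region where they occur.

\paragraph{Equalized odds.}
Now let $Q$ also carry a binary attribute $A$, with $Q(Y\mid X,A)=P(Y\mid X)$. Write $Q_a$ for the law of $X$ given $A=a$, and $Q_a^y$ for its law given $A=a$ and $Y=y$. As in \cite{schumann}, $\EOp$ is the absolute difference between the two groups' false positive rates. The distance $\EO$ adds the absolute difference between their false negative rates.

\begin{corollary}\label{cor:eo}
The following hold for all such targets and attributes simultaneously.
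\begin{enumerate}[label=(\alph*)]
\item On the event of Theorem~\ref{thm:clean}, every consistent $h\in\cH$ has
\[
\EOp(h)\le\max_a\beta(Q_a^{-1}),\qquad \EO(h)\le\sum_y\max_a\beta(Q_a^y).
\]
\item On the event of Theorem~\ref{thm:reg} with labels in $\{0,1\}$, put $\rho=\max_a\beta(Q_a)^{1/2}$ and $\pi=\min_{a,y}Q(Y=y\mid A=a)$, and suppose $\rho<\pi$. Let $\hat Q$ be $Q$ with its labels redrawn from $\operatorname{Bernoulli}(\hat f(X))$. For every classifier, which may be randomized and may use $A$, the errors under $Q$ and $\hat Q$ differ by at most $\rho$, and the values of $\EO$ differ by at most $8\rho/\pi$.
\end{enumerate}
\end{corollary}

Part (a) needs no source attribute and has no additive divergence term. With noisy labels the Bayes classifier may itself violate equalized odds, so a correction is needed once the attribute is known. Part (b) shows that the target can then be audited and corrected without its labels. The most accurate classifier under $\hat Q$ subject to $\EO\le8\rho/\pi$ has $\EO\le16\rho/\pi$ under $Q$. Its error exceeds that of the best exactly fair classifier by at most $2\rho$.

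\section{Modeling to Transfer Fairness}\label{sec:model}

It is tempting to test each hypothesis on every subset of the sample that has small dimension. This rejects the Bayes classifier, because the mislabeled points of a simple group also form a simple group. We need a family of tests that is too small to fit the noise and still exposes every error on a simple group.

The monotone class shows how this can happen. Suppose $h=+1$ and $h'=-1$ on a chain. Then the same holds on the whole order interval between the ends of the chain. The chain can therefore be replaced by one of $n^2$ intervals, and the added points only add evidence about which hypothesis is right. Every class has a structure of this kind.

\begin{lemma}[Proxy groups]\label{lem:proxy}
For each $k\in[n]$ there is a family $\cU_k$ of subsets of $[n]$, determined by $\cH$ and $X_1,\dots,X_n$, with $|\cU_k|\le\exp(15k\ln^2(n+1))$ and the following property. If $\vc(I)\le k$ and $h,h'\in\cH$ disagree at $X_i$ for all $i\in I$, then some $U\in\cU_k$ satisfies
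\[
I\subseteq U\subseteq\{i:h(X_i)\ne h'(X_i)\}.
\]
\end{lemma}

It matters that the second inclusion is exact. With no assumption on the noise, a small fraction of stray points with large margin could outweigh the rest of $U$.

Put $L_k=15k\ln^2(n+1)+\ln(16k^2/\delta)$. The learner of Theorem~\ref{thm:noisy} returns a minimizer over $\cH$ of
\begin{equation}\label{eq:obj}
V(h)=\max_{k\in[n]}\ \max_{U\in\cU_k}\Big[-\sum_{i\in U}Y_i\,h(X_i)-\sqrt{2|U|L_k}\Big]_+ .
\end{equation}
The first term is the number of mistakes on $U$ minus the number of correct predictions. So $V(h)=0$ says that $h$ is not significantly worse than a coin flip on any proxy group. Table~\ref{tab:terms} relates the objective to the bound. Allowances of order $\sqrt{|U|}$ are familiar from multiscale testing \cite{dumbgen}, adaptive nearest neighbors \cite{balsubramani} and group-adjusted robust training \cite{sagawa}. What is new is the choice of the sets.

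\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Part of Eq.~\eqref{eq:obj} & Purpose & Term in Theorem~\ref{thm:noisy}\\
\midrule
Proxy groups $\cU_k$ & stand in for all groups of dimension $k$ & $D_G$\\
Allowance $\sqrt{2|U|L_k}$ & absorbs label noise & the infimum over $t$\\
Minimizing $V$ & absorbs misspecification & $\lambda$\\
\bottomrule
\end{tabular}
\caption{The objective and the terms of the bound.}
\label{tab:terms}
\end{table}

The objective controls all simple subsets of the sample. A group chosen after training may avoid the sample altogether, so a second step is needed (Lemma~\ref{lem:witness}). A group of dimension $d$ and mass $\tau$ is well represented by most $k$-tuples of its members, for some $k=O(d)$. These tuples have probability at least $\tau^k/2$. Hence at most $2\tau^{-k}$ groups can have pairwise disjoint sets of representative tuples. Every other group shares a tuple with one of these, and the two look alike to the class. A hypothesis that fails throughout the first group thus fails on most of the second, and the sample detects this.

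For regression the learner enforces multiaccuracy \cite{hebert,kim19} over proxy groups at each scale. It is given in Appendix~\ref{app:reg}.

\section{Synthetic Examples}

We examine tightness through explicit constructions. In parts (a)--(e), the learner may be randomized and may output any predictor.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For $d\ge1$ and $n\ge Cd$ there is a class such that every learner has a noise-free instance with $h^*\in\cH$ on which, with probability at least $1/2$, some group with $d_G\le d$ has $\cE_G\ge c\,d\ln(n/d)/n$.
\item Let $\cH$ shatter $d\ge2$ points of $G$, and let $\sqrt{d/n}\le t\le1/2$. Every learner, even one told $G$, has an instance with $\lambda=0$, $b\ge t$ and $\E\,\cE_G\ge(d-1)/(32nt)$.
\item Let $\cF\subseteq[1/4,3/4]^{\cX}$ be convex and $\epsilon$-shatter $d$ points of $G$. Every learner given $m$ examples has an instance supported on $G$ with $\lambda_2=0$ and expected squared error at least $\frac14\min\{\epsilon^2,d/(44m)\}$.
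\item Let $\cH$ consist of the two constants on an infinite domain. Every learner has an instance with $\lambda=0$ and a group with noise-free labels such that $P(G)\le1/\sqrt n$ and $\E\,\cE_G\ge1/(16\sqrt n)$.
\item For the same class, any $n$ and any $p\in(0,1/2]$, every learner has an instance with $\lambda\le2p$ and a group on which some member of $\cH$ is perfect, yet $\E\,\cE_G\ge p/4$.
\item There are a class, a group with $d_G=1$, and for each $n$ an instance with $\lambda=0$, $b\ge1/2$ and $P(G)=1/10$, such that with probability tending to one every ERM solution misclassifies all of $G$.
\end{enumerate}
\end{theorem}

\paragraph{Optimality of the rates.}
By (a), the logarithm in Theorem~\ref{thm:clean} is needed by every learner. This is a coupon-collector bound, and a $\log n/n$ lower bound for simultaneous guarantees also appears in \cite{bergam}. Parts (b) and (c) are standard hypercube bounds \cite{massart,tsybakov}. They show that, in the worst case over distributions, Theorem~\ref{thm:noisy} is optimal up to logarithms under bounded and arbitrary noise, and so is Theorem~\ref{thm:reg} for the convex classes in (c).

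\paragraph{What remains global.}
Theorem~\ref{thm:noisy} has two terms that refer to the whole population. By (d), $P(b<t)$ cannot be replaced by the corresponding probability inside $G$, since a small clean group can hide among pure noise. In particular, under arbitrary noise the within-group rate $\sqrt{d_G/n_G}$ is out of reach for a learner that is not told $G$. By (e), $\lambda$ is needed even if each group is compared only with its best hypothesis.

\paragraph{Failure of pooled training.}
Part (f) shows that an objective other than training error is required. A symmetric, monotone function of the zero-one losses does not help, because it depends only on the number of mistakes (compare \cite{hu18}).

\section{Conclusion}

When the hypothesis class is rich enough to contain the optimal predictor, groups do not have to be named in order to be protected. One model gives every group an error bound set by that group's own dimension, and the guarantee extends to all covariate shifts and attributes at once. The noise-free bound is optimal up to a constant and the others up to logarithms. We leave open the exact logarithms under noise, and the question of which classes allow Eq.~\eqref{eq:obj} to be minimized efficiently.

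\appendix

\section{Proofs}\label{app:proofs}

Besides standard concentration inequalities and Sauer's lemma, we use three published results.

\begin{lemma}[From \citet{mv}]\label{lem:mv}
There are absolute constants $c_*,C_*>0$ such that the following holds. For every class of $[0,1]$-valued functions on a finite set, every probability measure $\mu$ on that set and every $t\in(0,1)$, the class has an $L_2(\mu)$ cover of radius $t$ and size at most $(2/t)^{C_*v}$. Here $v$ is the largest size of a $c_*t$-shattered subset.
\end{lemma}

We fix $c_0=c_*/32$.

\begin{lemma}[From \citet{blm}]\label{lem:blm}
Consider a property of finite sequences that passes to subsequences. Let $Z$ be the length of the longest subsequence of independent variables $X_1,\dots,X_n$ that has the property. Then $\Pr(Z\ge\E Z+u)\le\exp\big(-u^2/(2\E Z+2u/3)\big)$ for $u>0$.
\end{lemma}

Let $\cP$ be a collection of pairs $(I,M)$ with $I\subseteq M\subseteq[n]$. Say that $\cP$ \emph{shatters} $J\subseteq[n]$ if for every $J'\subseteq J$ some pair has $J'\subseteq I$ and $(J\setminus J')\cap M=\emptyset$. The next lemma is the disambiguation theorem for partial concepts, where a pair is read as the concept equal to $1$ on $I$ and $0$ outside $M$. We include its short proof for the explicit constant. Partial concepts were used to express the interaction of two classes by \citet{hupeale}.

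\begin{lemma}[From \citet{alon}]\label{lem:ahhm}
If $\cP$ shatters no set larger than $v$, there is a family $\cU$ of at most $(n+1)^{v\log_2(n+1)}$ sets such that each $(I,M)\in\cP$ has some $U\in\cU$ with $I\subseteq U\subseteq M$.
\end{lemma}

\begin{proof}
For $\cP'\subseteq\cP$, let $s(\cP')$ count the sets it shatters. Let $\cP'_{i,1}$ be its pairs with $i\in I$, and $\cP'_{i,0}$ those with $i\notin M$. A set shattered by either part omits $i$. If both parts shatter $J$, then $\cP'$ shatters $J\cup\{i\}$. Hence $s(\cP')\ge s(\cP'_{i,0})+s(\cP'_{i,1})$.

Given $(I,M)$, start with $\cP'=\cP$ and scan $i=1,\dots,n$. Put $i$ in $U$ if and only if $s(\cP'_{i,1})\ge s(\cP'_{i,0})$. If this choice conflicts with $I\subseteq U\subseteq M$, reverse it, record $i$, and replace $\cP'$ by the part containing $(I,M)$. Each record at least halves $s(\cP')$, which starts at no more than $(n+1)^v$ and stays positive. So there are at most $v\log_2(n+1)$ records. The set of recorded indices determines $U$.
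\end{proof}

\subsection{From the population to the sample}

In the next lemma, $\dim$ denotes either $\vc$ for $\cH$ or $\fat_\epsilon$ for $\cF$ at a fixed scale. The class $\Phi\subseteq[0,1]^{\cX}$ is such that every set $c_0$-shattered by $\Phi$ is shattered in the sense of $\dim$.

\begin{lemma}[Witnesses]\label{lem:witness}
There is an absolute constant $C_1$ such that the following holds. Let $b:\cX\to[0,1]$ and $d\in[n]$. Put $K=C_1(d\ln(en/d)+\ln(1/\delta))$ and let $\tau\ge K/n$. Call $G$ \emph{admissible} if $\E\dim(I_G)\le d$ and $\E[b\one_G]\ge\tau$. With probability at least $1-\delta$, for every $\phi\in\Phi$ that equals $1$ on some admissible set, there is $I\subseteq[n]$ with
\[
\dim(I)\le K,\qquad \phi(X_i)>0\ \text{ for all }i\in I,\qquad \sum_{i\in I}b(X_i)\ge\tau n/8 .
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the measure on $\cX$ with density $b$ with respect to the law of $X$. Its total mass is at most $1$. For admissible $G$, let $\mu_G=\nu(\cdot\cap G)/\nu(G)$. For $z\in G^m$ put
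\[
\dev_G(z)=\sup_{\phi\in\Phi}\Big|\frac1m\sum_{j=1}^m\phi(z_j)-\mu_G\phi\Big|.
\]
Let $k=C_0d$ for an absolute integer $C_0$ chosen in Step 1. We take $C_1$ large enough that $\tau n\ge K\ge\max\{2k,8\}$.

\emph{Step 1: $k$ points represent an admissible group.}
Keep each index $i$ independently with probability $b(X_i)$. The number $N$ of kept indices in $I_G$ is binomial with mean at least $\tau n$, so
\begin{equation}\label{eq:count}
\Pr(N<\tau n/2)\le e^{-\tau n/8}\le1/2 .
\end{equation}
Given $N$, the kept points in $G$ are independent with law $\mu_G$. Since $\Pr(N\ge k)\ge1/2$ and $\dim$ is monotone, $k$ independent points from $\mu_G$ have expected dimension at most $2d$.

On $k$ points of dimension $v$, Lemma~\ref{lem:mv} gives an empirical $L_2$ cover of $\Phi$ with radius $1/32$ and size at most $e^{Cv}$. Symmetrization, the maximal inequality for finite classes and Jensen's inequality then give
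\[
\E_{z\sim\mu_G^k}\dev_G(z)\le\frac1{16}+C\sqrt{\frac{2d+1}{k}}\le\frac18
\]
for a suitable $C_0$. The expected deviation does not increase with the sample size, as one sees by averaging over subsamples. By the bounded differences inequality,
\begin{equation}\label{eq:dev}
\Pr_{z\sim\mu_G^m}\big(\dev_G(z)>1/4\big)\le e^{-m/32}\qquad\text{for all }m\ge k .
\end{equation}

\emph{Step 2: a few groups stand for all.}
Let $R_G=\{z\in G^k:\dev_G(z)\le1/4\}$. Markov's inequality gives $\mu_G^k(R_G)\ge1/2$, so $\nu^k(R_G)\ge\tau^k/2$. Any collection of admissible sets with pairwise disjoint $R_G$ therefore has at most $2\tau^{-k}\le2(n/d)^k$ members. Fix a maximal such collection $\mathcal L$. It does not depend on the sample.

Suppose $\phi=1$ on an admissible $G$. By maximality there are $G'\in\mathcal L$ and $z\in R_G\cap R_{G'}$. Every coordinate of $z$ lies in $G$, so the average of $\phi$ over $z$ is $1$. Since $z\in R_{G'}$, we get $\mu_{G'}\phi\ge3/4$.

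\emph{Step 3: the sample sees each group in $\mathcal L$.}
Fix $G'\in\mathcal L$ for which $\Phi'=\{\phi\in\Phi:\mu_{G'}\phi\ge3/4\}$ is nonempty, and let
\[
W=\inf_{\phi\in\Phi'}\sum_{i\in I_{G'}}b(X_i)\phi(X_i),\qquad
W'=\inf_{\phi\in\Phi'}\sum_{i\in I_{G'},\ i\text{ kept}}\phi(X_i).
\]
By \eqref{eq:count} and \eqref{eq:dev}, $\Pr(W'<\tau n/4)\le2e^{-\tau n/64}$. Also
\[
W\ge\E[W'\mid X_1,\dots,X_n]\ge\frac{\tau n}4\Pr\big(W'\ge\tau n/4\mid X_1,\dots,X_n\big).
\]
So $W<\tau n/8$ forces the conditional probability of $W'<\tau n/4$ to exceed $1/2$. By Markov's inequality, $\Pr(W<\tau n/8)\le4e^{-K/64}$.

The property ``the points are distinct, lie in $G'$ and are shattered'' passes to subsequences. Since $\E\dim(I_{G'})\le d\le K/2$, Lemma~\ref{lem:blm} gives $\Pr(\dim(I_{G'})>K)\le e^{-3K/20}$.

The probability that either event occurs for some $G'\in\mathcal L$ is at most $10(n/d)^{C_0d}e^{-K/64}$. This is at most $\delta$ for large $C_1$. If neither occurs, take $G'$ from Step 2 and $I=\{i\in I_{G'}:\phi(X_i)>0\}$. Then $\dim(I)\le K$ and $\sum_{i\in I}b(X_i)\ge W\ge\tau n/8$.
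\end{proof}

\subsection{VC-dimension bounds}

\begin{proof}[Proof of Theorem~\ref{thm:clean}]
Let $\Phi=\{\one\{h\ne h^*\}:h\in\cH\}$ and $b\equiv1$. For each $d\in[n]$, apply Lemma~\ref{lem:witness} with failure probability $\delta/(2d^2)$. Call the resulting value $K_d$, and take $\tau=K_d/n$. With probability at least $1-\delta$ all the conclusions hold.

Let $h$ be consistent, let $G$ be any group and put $d=d_G$. If $\cE_G(h)\ge K_d/n$, then $G\cap\{h\ne h^*\}$ is admissible, because passing to a subset cannot increase the dimension. The lemma then gives a sample point with $h(X_i)\ne h^*(X_i)$, a contradiction. Finally $K_d\le C(d\ln(en/d)+\ln(1/\delta))$, since $\ln(2d^2)\le2d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proxy}]
Let $\cP$ consist of all pairs $(I,M)$ in which $M=\{i:h(X_i)\ne h'(X_i)\}$ for some $h,h'\in\cH$, $I\subseteq M$ and $\vc(I)\le k$. Suppose $\cP$ shatters $J$, with $|J|\ge k$. Taking $J'=J$ shows that $J$ lies in one of the sets $I$, so $\vc(J)\le k$. Moreover every $J'\subseteq J$ equals $M\cap J$ for some disagreement set $M$. By Sauer's lemma, $2^{|J|}\le(e|J|/k)^{2k}$, which forces $|J|<10k$. Apply Lemma~\ref{lem:ahhm} with $v=10k$, and note that $10/\ln2<15$.
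\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
Fix $h^\circ\in\cH$ with $\cE_{\cX}(h^\circ)\le\lambda+1/n$. Write $b_i=b(X_i)$, $b(U)=\sum_{i\in U}b_i$, and
\[
\Lambda=\sum_{i=1}^nb_i\one\{h^\circ(X_i)\ne h^*(X_i)\}.
\]
For $d\in[n]$, let $D_d=(d+\ln(2/\delta))\ln^3(en)$, and let $r_d\ge D_d/n$ be the infimum in the theorem with $D_d$ in place of $D_G$. Choose $t_d$ attaining it within a factor of two, and let $N_d=|\{i:b_i<t_d\}|$. Set $\tau_d=C_2(\lambda+r_d)$, with $C_2$ chosen below. Each of the following events fails with probability at most $\delta/4$.
\begin{enumerate}[label=(\roman*)]
\item For all $k$ and $U\in\cU_k$, $\ \big|\sum_{i\in U}h^\circ(X_i)\big(Y_i-b_ih^*(X_i)\big)\big|\le\sqrt{2|U|L_k}$.
\item $\Lambda\le2n\lambda+2+\ln(4/\delta)$.
\item For all $d$, $\ N_d\le2nP(b<t_d)+\ln(8d^2/\delta)$.
\item For all $d$, the conclusion of Lemma~\ref{lem:witness} holds for $\Phi=\{\one\{h\ne h^\circ\}:h\in\cH\}$, the margin $b$, the level $\tau_d$ and failure probability $\delta/(8d^2)$.
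\end{enumerate}
Event (i) follows from Hoeffding's inequality given $X_1,\dots,X_n$, because the families $\cU_k$ do not depend on the labels. Events (ii) and (iii) use $\Pr(S\ge2\E S+u)\le e^{-u}$ for sums of independent $[0,1]$-valued variables. In (iv), the value $K_d$ from the lemma is at most $C(d+\ln(2/\delta))\ln(en)$, so $\tau_d\ge K_d/n$ for large $C_2$. Assume all four events hold.

By (i), every $U\in\cU_k$ satisfies
\begin{equation}\label{eq:signal}
\sum_{i\in U}Y_ih^\circ(X_i)\ \ge\ \sum_{i\in U}b_ih^\circ(X_i)h^*(X_i)-\sqrt{2|U|L_k}.
\end{equation}
The sum on the right is at least $-\Lambda$, so $V(\hat h)\le V(h^\circ)\le\Lambda$. That sum is also at least $b(U)-2\Lambda$.

Suppose $\hat h=-h^\circ$ throughout $U$. By \eqref{eq:obj}, the left side of \eqref{eq:signal} is then at most $\Lambda+\sqrt{2|U|L_k}$. Therefore
\[
b(U)\le3\Lambda+2\sqrt{2|U|L_k}.
\]
For any $d$ we have $|U|\le b(U)/t_d+N_d$ and $2\sqrt{2L_kb(U)/t_d}\le b(U)/2+4L_k/t_d$. Hence
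\begin{equation}\label{eq:bU}
b(U)\le6\Lambda+8L_k/t_d+4\sqrt{2L_kN_d}.
\end{equation}

Now let $G$ be any group and $d=d_G$. Suppose that $\E[b\one_G\one\{\hat h\ne h^\circ\}]\ge\tau_d$. Then $G\cap\{\hat h\ne h^\circ\}$ is admissible. By (iv) there is a set $I$ on which $\hat h$ and $h^\circ$ disagree, with $b(I)\ge\tau_dn/8$ and $\vc(I)\le k:=\min\{n,\lfloor K_d\rfloor\}$. Lemma~\ref{lem:proxy} gives $U\in\cU_k$ that contains $I$ and on which they still disagree. For this $k$ we have $L_k\le CD_d$. Inserting (ii) and (iii) in \eqref{eq:bU} gives
\[
\tau_dn/8\le b(U)\le C\,n(\lambda+r_d),
\]
where $C$ does not depend on $C_2$. This is impossible if $C_2>8C$. Thus
\[
\cE_G(\hat h)\le\E\big[b\one_G\one\{\hat h\ne h^\circ\}\big]+\cE_{\cX}(h^\circ)\le\tau_d+\lambda+1/n. \qedhere
\]
\end{proof}

\subsection{Fat-shattering bounds}\label{app:reg}

Let $\ell=\lceil\log_2n\rceil+1$. The \emph{scales} are $\alpha\in\{2^{-1},\dots,2^{-\ell}\}$.

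\begin{lemma}\label{lem:proxyreal}
For each scale $\alpha$ and $k\in[n]$ there is a family $\cU_{\alpha,k}$, determined by $\cF$ and $X_1,\dots,X_n$, of size at most $\exp(C_3k\ln^3(en))$ for an absolute constant $C_3$, with the following property. If $\fat_{c_0\alpha}(I)\le k$ and $f,f'\in\cF$ satisfy $(f-f')(X_i)\ge\alpha$ for all $i\in I$, then some $U\in\cU_{\alpha,k}$ satisfies $I\subseteq U\subseteq\{i:(f-f')(X_i)>\alpha/2\}$.
\end{lemma}

\begin{proof}
Let $\cP$ consist of the pairs $(I,\{i:(f-f')(X_i)>\alpha/2\})$ with $I,f,f'$ as in the statement. Suppose it shatters a nonempty set $J$. As before, $\fat_{c_0\alpha}(J)\le k$. For each $J'\subseteq J$, some difference $u_{J'}=f-f'$ is at least $\alpha$ on $J'$ and at most $\alpha/2$ on $J\setminus J'$.

Use the $L_2$ norm of the uniform measure on $J$. By Lemma~\ref{lem:mv}, $\cF$ has a cover of radius $\alpha/32$ and size $N\le(64/\alpha)^{C_*k}$. So $N^2$ balls of radius $\alpha/16$ cover all differences. If $u_{J'}$ and $u_{J''}$ lie in one ball, they are within $\alpha/8$ of each other, and so $|J'\triangle J''|\le|J|/16$. A Hamming ball of that radius has at most $2^{|J|/2}$ points. Thus $2^{|J|}\le N^22^{|J|/2}$, and $|J|\le4\log_2N\le Ck\ln(en)$. Apply Lemma~\ref{lem:ahhm}.
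\end{proof}

Put $L'_k=C_3k\ln^3(en)+\ln(16\ell k^2/\delta)$. The learner returns any $\hat f\in\cF$ with $V'(\hat f)\le\inf_{\cF}V'+1$, where
\[
V'(f)=\max_{\alpha,\,k}\ \max_{\emptyset\ne U\in\cU_{\alpha,k}}\Big[\,|U|^{-1/2}\Big|\sum_{i\in U}\big(Y_i-f(X_i)\big)\Big|-\sqrt{L'_k}\,\Big]_+
\]
and an empty maximum is zero.

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Fix $f^\circ\in\cF$ with $\E(f^\circ-\eta)^2\le\lambda_2+1/n$, and let $\Lambda=\sum_i(f^\circ-\eta)^2(X_i)$. With probability at least $1-\delta/2$, we have $\Lambda\le2n\lambda_2+2+\ln(4/\delta)$ and, by Hoeffding's inequality,
\[
\Big|\sum_{i\in U}\big(Y_i-\eta(X_i)\big)\Big|\le\sqrt{|U|L'_k}\qquad\text{for all }\alpha,\ k\text{ and }U\in\cU_{\alpha,k}.
\]
Cauchy--Schwarz then gives $V'(f^\circ)\le\sqrt\Lambda$, and so $V'(\hat f)\le\sqrt\Lambda+1$. Let $\sigma\in\{\pm1\}$, and suppose $\sigma(\hat f-f^\circ)>\alpha/2$ throughout $U\in\cU_{\alpha,k}$. Subtracting the two residual sums gives $\frac\alpha2\sqrt{|U|}\le2\sqrt{L'_k}+2\sqrt\Lambda+1$. That is,
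\begin{equation}\label{eq:Ureal}
\alpha^2|U|\le C(L'_k+\Lambda).
\end{equation}

For each $\sigma$ and $\alpha$, let $\Phi$ consist of the functions $\phi_f=\sigma(f-f^\circ)/\alpha-1$, $f\in\cF$, clipped to $[0,1]$. Any set $c_0$-shattered by $\Phi$ is $c_0\alpha$-shattered by $\cF$. Also $\phi_f=1$ where $\sigma(f-f^\circ)\ge2\alpha$, and $\phi_f>0$ only where $\sigma(f-f^\circ)>\alpha$. For each $d\in[n]$, apply Lemma~\ref{lem:witness} with $\dim=\fat_{c_0\alpha}$, $b\equiv1$, failure probability $\delta/(8\ell d^2)$ and
\[
\tau_{\alpha,d}=\frac{C_4}{\alpha^2}\Big(\lambda_2+\frac{(d+\ln(2/\delta))\ln^4(en)}{n}\Big).
\]
The failure probabilities sum to at most $\delta/2$. In each application $K\le C(d+\ln(2/\delta))\ln(en)$.

Let $G$ be any group and $d=d_G(c_0\alpha)$. Suppose $G\cap\{\sigma(\hat f-f^\circ)\ge2\alpha\}$ has probability at least $\tau_{\alpha,d}$. Lemmas~\ref{lem:witness} and~\ref{lem:proxyreal} then give $k\le K$ and $U\in\cU_{\alpha,k}$, with $|U|\ge\tau_{\alpha,d}n/8$, on which $\sigma(\hat f-f^\circ)>\alpha/2$. For large $C_4$ this contradicts \eqref{eq:Ureal}. Hence for all groups and scales,
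\begin{equation}\label{eq:level}
P\big(G\cap\{|\hat f-f^\circ|\ge2\alpha\}\big)\le2\tau_{\alpha,\,d_G(c_0\alpha)}.
\end{equation}

Fix $\epsilon>0$. Each point has either $|\hat f-f^\circ|\le1/n$ or $2\alpha\le|\hat f-f^\circ|<4\alpha$ for some scale $\alpha$. The scales with $c_0\alpha<\epsilon$ together contribute at most $16\epsilon^2P(G)/c_0^2$ to $\E[(\hat f-f^\circ)^2\one_G]$. Every other scale has $d_G(c_0\alpha)\le d_G(\epsilon)$, and by \eqref{eq:level} it contributes at most $32\alpha^2\tau_{\alpha,d_G(\epsilon)}$. There are at most $\ell$ scales. The theorem follows from $(\hat f-\eta)^2\le2(\hat f-f^\circ)^2+2(f^\circ-\eta)^2$.
\end{proof}

\subsection{Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:mg}]
As in \cite{ardeshir}, let $\cH$ contain every classifier that agrees on each $G\in\cG$ with some member of $\cH_G$. Then $h^*\in\cH$, and $d_G\le d$ for $G\in\cG$. Apply Theorem~\ref{thm:clean}, or Theorem~\ref{thm:noisy} with $t=\gamma$ or $t=1$.
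\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:target}]
Let $e(x)\in[0,1]$ be the excess risk of the model at $x$. Then $\E_Qe=\int_0^\infty\E_P[e\,\one\{w>s\}]\,ds$. The integrand is at most $P(w>s)$ and at most $B(\{w>s\})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eo}]
(a) The false positive and false negative rates of group $a$ are the errors under the two laws $Q_a^y$. By Corollary~\ref{cor:target}, each lies in $[0,\beta(Q_a^y)]$.

(b) By Corollary~\ref{cor:target} and Cauchy--Schwarz, $\E_{Q_a}|\hat f-\eta|\le\rho$. So, given $A=a$, the laws $Q$ and $\hat Q$ are within $\rho$ in total variation. This gives the claim about errors. Each of the four rates in $\EO$ is a ratio $p/q$ of probabilities given $A=a$, with $q\ge\pi$. Its counterpart $\hat p/\hat q$ lies in $[0,1]$, so $|p/q-\hat p/\hat q|\le(|p-\hat p|+|q-\hat q|)/q\le2\rho/\pi$.
\end{proof}

\subsection{Lower bounds}

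\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In (a)--(e) we draw the instance at random and then fix it by averaging. We use two standard facts \cite{tsybakov}. First, if two laws have KL divergence at most $1/2$, every test between them errs with average probability at least $1/4$. Second, signs with means $t$ and $-t$, where $t\le1/2$, have KL divergence at most $4t^2$.

(a) Let $X$ be uniform on $m=\lceil2n/\ln(n/d)\rceil+1$ points. Let $\cH$ contain all their labelings, and draw $h^*$ uniformly. A point is unseen with probability $(1-1/m)^n\ge e^{-n/(m-1)}\ge\sqrt{d/n}$. Given the sample and the output, unseen points are misclassified independently with probability $1/2$. The number $Z$ of unseen, misclassified points therefore has $\E Z\ge\frac m2\sqrt{d/n}\ge8d$ once $n/d$ is large. The events of being unseen are negatively correlated, so $\operatorname{Var}Z\le\E Z$. By Chebyshev's inequality, $Z\ge d$ with probability at least $1/2$. Any $d$ of these points form a group with $d_G\le d$ and $\cE_G=d/m$.

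(b) Give each of $d-1$ shattered points mass $q=1/(8nt^2)$ and a label with mean $\pm t$, using independent random signs. Put the remaining mass on the last shattered point, with label $+1$. Changing one sign changes the law of the sample by at most $4nqt^2=1/2$ in KL divergence. So the learner gets each sign wrong with probability at least $1/4$, and $\E\,\cE_G\ge(d-1)qt/4$.

(c) Let $f_\sigma$ witness the shattering around $r$. For every $u\in\mathbb R^d$ we have $\max_\sigma\langle u,f_\sigma-r\rangle\ge\epsilon\|u\|_1$. So on the $d$ points, the convex hull of the $f_\sigma$ contains $r+[-\epsilon,\epsilon]^d$. Let $X$ be uniform on these points and $Y$ be Bernoulli with mean $r(X)\pm a$, using independent random signs, where $a^2=\min\{\epsilon^2,d/(44m)\}$. Changing one sign costs at most $22a^2m/d\le1/2$ in KL divergence. A wrong sign costs at least $a^2/d$ in squared error, so the risk is at least $a^2/4$.

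(d) Let $X$ be uniform on $N$ points, and let $\theta$ be a random sign. Put each point in $G$ independently with probability $\tau=1/(4\sqrt n)$. Labels equal $\theta$ on $G$ and are fair coins elsewhere. Condition on the $n$ training points and a test point being distinct. The labels are then independent with mean $\theta\tau$, and membership of the test point in $G$ is independent of them and of $\theta$. The two laws of the labels have KL divergence at most $4n\tau^2=1/4$. By Pinsker's inequality, the prediction differs from $\theta$ with probability at least $0.3$. As $N\to\infty$, the points are distinct and $P(G)\le1/\sqrt n$ with probability tending to one. So some instance with $P(G)\le1/\sqrt n$ has $\E\,\cE_G\ge\tau/4$.

(e) Put mass $1-2p$ on a point labeled $+1$. Spread mass $2p$ evenly over $2n$ further points with fixed, independent, uniformly random labels. Then $\lambda\le2p$. At least half of these points are unseen, so the expected error is at least $p/2$. One of the groups $\{h^*=+1\}$ and $\{h^*=-1\}$ carries half of it, and a constant is perfect on each.

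(f) Let $\cX=\{0,1,2,\dots\}$ and $G=\{0\}$. Let $\cH$ contain the constant $+1$ and every $h$ with $h(0)=-1$. The point $0$ has mass $1/10$ and label $+1$. The remaining mass is uniform on $\{1,\dots,n^3\}$, where the label is $+1$ with probability $3/4$. With probability tending to one, no nonzero point repeats, the constant makes more than $n/5$ mistakes, and the point $0$ occurs fewer than $n/5$ times. A hypothesis with $h(0)=-1$ that fits all the other examples then beats the constant. So every ERM solution has $h(0)=-1$.
\end{proof}

\end{document}
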